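\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\ZPP}{\mathrm{ZPP}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vw}{\vec{w}}
\newcommand{\co}[1]{\langle #1\rangle}
\newcommand{\win}{\mathrm{win}}

\begin{document}
\title{\Large Computing in place using active self-assembly:\\ a time--space trade-off for nubots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time and space together in the nubot model of molecular self-assembly. Chen, Xin and Woods showed that nubots decide every language in $\NC^i$ in $O(\log^{i+3} n)$ expected time, with $O(1)$ states and polynomial space. In the same model we prove the following trade-off. If a one-dimensional cellular automaton or a multitape Turing machine decides a language in time $T$ and space $O(S)$, where $S\ge n$ is an easily computed bound, then a fixed set of nubot rules decides it in $O(\log S+T/S)$ expected time, inside a strip of length $O(S)$ and constant height.

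In particular, a Boolean circuit of any depth, given in topological order by an $n$-bit string, is evaluated in $O(\log n)$ expected time and space $O(n)\times O(1)$. Both bounds are optimal. It also follows that logarithmic expected time in a strip of polynomial length captures exactly $\ZPP$. The proof stores data in the positions of small sliding blocks, so that a single movement updates every cell of the automaton. As a by-product we grow a line of length $n$ from the binary expansion of $n$ in $O(\log n)$ expected time, with $O(1)$ states and constant height, which answers a question of Chen, Xin and Woods.
\end{abstract}

\section{Introduction}\label{sec:intro}

A molecular machine can hold information in the chemical states of its parts, or in the positions of those parts. In the nubot model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin~\cite{nubots} these two kinds of memory run at very different speeds. A monomer changes state at a bounded rate. Its position, on the other hand, changes whenever any motor moves the body to which it belongs, and a body with $S$ motors can move about $S$ times per unit of time.

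How much computation can a given amount of material extract from this difference? We show that a constant number of monomers is enough to supply one motor, one cell of memory and the logic that updates that cell, arranged so that every motor drives all of the cells. An assembly of $O(S)$ monomers then performs $S$ steps of an $S$-cell cellular automaton in constant expected time. It can also build itself, and take itself apart, in $O(\log S)$ expected time without leaving a strip of constant height.

\subsection{Previous work on computation with movement}

Woods et al.~\cite{nubots} grow lines and squares in logarithmic expected time, and use them to build computable shapes and patterns. We use versions of their insertion and synchronization routines. The closest work to ours is that of Chen, Xin and Woods~\cite{CXW}. Their main theorem decides each language in $\NC^i$, $i\geq 1$, in $O(\log^{i+3}n)$ expected time with $O(1)$ states and space $n^{O(1)}\times n^{O(1)}$. They generate a circuit by iterated matrix multiplication and evaluate it one layer at a time, so time grows with circuit depth, and space is at least quadratic in circuit size. They ask for the best lower and upper bounds on the power of polylogarithmic time nubots. They also grow a line from its length in binary in $O(\log^2 n)$ expected time with $O(1)$ states, and ask whether the product of time, space and states can be made smaller than $n\log^2 n$. We know of no published improvement of their main theorem. Later work on related models has concentrated on reconfiguration~\cite{KWW,PKS,KMPS}.

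Chen, Doty, Holden, Thachuk, Woods and Yang~\cite{agitation} build shapes using random agitation alone. Two ideas from their paper reappear here: an event that any of $m$ monomers can cause happens at rate $m$, and a line can be doubled by sliding one long component past another.

Computing by mechanical obstruction is an old idea, seen in Bennett's Brownian clockwork computer~\cite{Bennett} and Drexler's rod logic~\cite{Drexler}. Our logic is closest to that of Merkle et al.~\cite{Merkle}, in which a \emph{lock} forbids two parts from being displaced together and a four-phase clock displaces whichever part is not locked. What is needed for nubots is a realisation that lies in a single plane, needs no friction to hold its parts still, has constant size per cell, and assembles itself quickly.

\subsection{Main result}

Call a function $S(n)\ge n$ \emph{admissible} if a multitape Turing machine can write $\lceil\log_2S(n)\rceil$ in unary, given $1^n$, in $O(n)$ time. Examples are $\lceil n^a\rceil$ for rational $a\geq 1$, and $2^n$.

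\begin{thm}\label{thm:main}
Let $S$ be admissible. Suppose that $L\subseteq\{0,1\}^*$ is decided in time $T(n)$ and space $O(S(n))$ by a deterministic one-dimensional cellular automaton, or by a deterministic multitape Turing machine. Then there is a set of nubot rules that decides $L$ with $O(1)$ states, in space $O(S(n))\times O(1)$, and in expected time
\[
O\bigl(\log S(n)+T(n)/S(n)\bigr).
\]
\end{thm}

As in~\cite{CXW}, one rule set serves all input lengths, the initial configuration consists of the input alone, and the space bound holds for every reachable configuration. Since $S$ need only be an upper bound on the space of the simulated machine, it can be increased in order to buy time.

\begin{cor}\label{cor:cvp}
The circuit value problem, for circuits listed in topological order as in Section~\ref{sec:circuits}, is decided by nubots with $O(1)$ states in $O(\log n)$ expected time and space $O(n)\times O(1)$. Both bounds are optimal up to constant factors.
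\end{cor}

This problem is $\Pt$-complete~\cite{Ladner}. Up to constant factors, nubots solve it in the space that holds the input and in the time needed to erase the input.

\begin{cor}\label{cor:zpp}
For each integer $c\ge1$, every language decided in time $O(n^c)$ by a deterministic multitape Turing machine is decided by nubots with $O(1)$ states in $O(\log n)$ expected time and space $O(n^c)\times O(1)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $L\in\ZPP$, the class of zero-error expected polynomial time;
\item[(ii)] a finite nubot rule set decides $L$ in $O(\log n)$ expected time and space $n^{O(1)}\times O(1)$;
\item[(iii)] a finite nubot rule set decides $L$ in polynomial expected time and polynomial space.
\end{enumerate}
\end{cor}

Thus in the main theorem of~\cite{CXW} the class $\NC^i$ can be replaced by $\ZPP$, the time by $O(\log n)$, and the height by a constant, all at once. This says nothing about whether $\NC=\Pt$. Our systems take polynomially many steps one after another. They are fast because, in the standard nubot kinetics, rates add up and a movement is not slowed by the mass that it carries.

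All of our results hold in the model of~\cite{CXW}, which has no agitation, and also in the original model~\cite{nubots}, which does.

\subsection{Overview of results and paper structure}

Section~\ref{sec:defs} gives definitions, and Section~\ref{sec:basic} collects elementary routines.

\subsubsection{Line growth}
Section~\ref{sec:line} grows a line of length $\Theta(2^g)$ from a counter of length $g$ in $O(g)$ expected time. Waiting for every monomer after each doubling would cost order $g^2$. We instead use rods that are always trying to grow, and stop them by obstructing their ends. A doubling is then complete when enough insertions have happened, wherever they happen, and this takes constant expected time.

\subsubsection{Cellular automaton simulation}
Section~\ref{sec:ca} contains the main construction, and the reader may wish to begin there. A band of small blocks lies between two long bars, and is crossed by two families of lines along which the blocks can slip. Displacing one bar forces one line in each of certain groups to slip, and the choice of line encodes a symbol. Where two lines cross, a single corner monomer decides whether both may slip together. These corners encode the transition table. As the bar travels round a small rhombus, each of its moves executes one step of the automaton.

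\subsubsection{Proof overview of the main result}
Section~\ref{sec:main} runs the simulator on $O(n)$ cells to compute $\lceil\log_2 S\rceil$, grows the input into a line of length $\Theta(S)$, and runs the simulator again to decide the language. It also proves the converse bounds and the corollaries.

\subsection{Future work and open questions}

The time in Theorem~\ref{thm:main} is optimal when $S$ is polynomial and $T=O(S\log S)$. We do not prove that the term $T/S$ is necessary for larger $T$. Theorem~\ref{thm:limits} shows only that reducing it by a polynomial factor would give a randomised sequential algorithm that is polynomially faster than the $ST$ cell updates of a direct simulation.

Can an assembly of area $O(S)$ perform $S$ steps of a \emph{two}-dimensional $S$-cell automaton per unit of time? Our bars would obstruct communication between the rows of such an automaton. And what trade-off is possible when agitation is the only source of movement?

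\section{The nubot model and other definitions}\label{sec:defs}

We recall the model from~\cite{nubots,CXW}. The grid is $\mathbb{Z}^2$ with unit vectors $\pm\vx,\pm\vy,\pm\vw$, where $\vx=(1,0)$, $\vy=(0,1)$ and $\vw=(-1,1)$. Rows run along $\vx$ and columns along $\vy$. A \emph{configuration}, considered up to translation, is a finite set of monomers on distinct sites. Each monomer has a state from a finite set, and two adjacent monomers have a rigid, flexible or null bond.

A rule $(s_1,s_2,b,\vec u)\to(s_1',s_2',b',\vec u')$ acts on two adjacent sites with contents $s_1,s_2$, bond $b$ and relative position $\vec u$. If $\vec u'=\vec u$ it may change states and the bond, delete monomers, or create a monomer next to an existing one. Otherwise $\vec u'-\vec u$ is a unit vector and the rule is a \emph{movement rule}. Either of its two monomers may serve as the \emph{arm}, which moves by the unit vector $\vec v$ that produces the new relative position. The other is the \emph{base}.

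Call a set $W$ of monomers \emph{$\vec v$-free} if translating it by $\vec v$ puts no two monomers on one site, preserves the relative position of rigidly bonded pairs, and keeps flexibly bonded pairs adjacent. These requirements are implications of the form ``if $p\in W$ then $q\in W$'', so $\vec v$-free sets are closed under intersection. A movement is \emph{blocked} unless, ignoring the bond between arm and base, some $\vec v$-free set contains the arm and not the base. If there is one, the smallest such set moves. An \emph{agitation} step, for a monomer and a direction $\vec v$, moves the smallest $\vec v$-free set containing that monomer. We call a configuration \emph{rigid} if its rigid bonds connect it. Agitation has no effect on a rigid configuration.

Each applicable transition occurs at rate 1 in a continuous time Markov process. A system uses \emph{space} $l\times h$ if every reachable configuration fits in an $l\times h$ rectangle of the grid; a single number refers to the area of the rectangle.

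\begin{definition}[\cite{CXW}]
A finite rule set \emph{decides} $L$ if, started on a rigid horizontal line of binary monomers spelling $x$, it always eventually reaches a configuration consisting of one answer monomer, whose state says whether $x\in L$. An answer monomer never changes state.
\end{definition}

Without agitation every trajectory of our systems is finite. With agitation, ``always'' means with probability 1. We assume $n=|x|\ge 2$.

The next lemma is a variant of one in~\cite{nubots}.

\begin{lem}\label{lem:time}
Suppose that each of $m$ tasks has an associated set of rule applications, that at most $c$ applications from this set ever occur, and that one of them is applicable whenever the task is unfinished. Then all the tasks finish in expected time $O(c+\log m)$.
\end{lem}
\begin{proof}
The finishing time $\tau_i$ of task $i$ is dominated by a sum of $c$ independent exponentials of rate~1, so $\mathrm{E}[e^{\tau_i/2}]\le2^c$. Jensen's inequality gives $\mathrm{E}[\max_i\tau_i]\le2\ln(m2^c)$.
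\end{proof}

\subsection{Cellular automata}

A cellular automaton has a finite state set $Q$ with $|Q|\ge2$, a blank $\square\in Q$, some halting states, and a map $f\colon Q^3\to Q$. For a word $z=z_0\ldots z_{m-1}$, let $\win(z)$ be the sequence of the $m$ triples $(z_{c-1},z_c,z_{c+1})$, where $z_{-1}=z_m=\square$. One step applies $f$ to each triple. We write $z^t$ for the word after $t$ steps. The automaton halts when cell 0 enters a halting state. It decides $L$ in time $T$ and space $S$ if, for every $x$ of length $n$ and every $m\ge S(n)$, it halts on $x\square^{m-n}$ within $T(n)$ steps, with the answer in cell 0.

A multitape Turing machine with time $T$ and space $S\geq n$ is simulated by a cellular automaton in time $O(T)$ and space $O(S)$. We recall this standard argument (see~\cite{Kutrib}). Replace each tape by two stacks, stored on separate tracks with their tops in cell 0. That cell holds the finite control, and issues a stack operation every third step. A push or a pop travels to the right at unit speed, shifting the symbols of its stack by one cell as it passes, so successive operations never meet. It therefore suffices to prove Theorem~\ref{thm:main} for cellular automata.

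\section{Basic routines: insertion, synchronization and rewriting}\label{sec:basic}

Each routine in this section uses $O(1)$ states and $O(1)$ rows. Throughout the paper, different stages and different parts of a construction use different states.

\subsection{Lengthening and shortening a line}

Let $p$ and $p'=p+\vx$ be rigidly bonded. To \emph{lengthen} their bond, do the following in sequence (compare~\cite{nubots}).
\begin{enumerate}
\item Create helpers $h$ at $p+\vy$ and $h'$ at $p'+\vy$, make $p,h,h',p'$ a path of rigid bonds, and then remove the bond $pp'$.
\item Apply a movement rule that changes the position of $p'$ relative to $h'$ from $-\vy$ to $-\vw$.
\item Fill the gap with a monomer rigidly bonded to $p$ and $p'$, and then delete the helpers.
\end{enumerate}
The reverse sequence \emph{shortens} a line. Both routines can be rotated, and both keep a rigid configuration rigid. In a rigid configuration, the movement is blocked if the bond $h'p'$ lies on a cycle of rigid bonds. Otherwise that bond separates two rigid parts. The movement is then blocked only if those parts would collide, and the choice of arm does not affect the result.

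\subsection{Synchronization}

\begin{lem}[\cite{nubots}]\label{lem:sync}
Suppose that each monomer of a rigid horizontal line of length $m\ge2$, with an empty row beneath it, eventually becomes \emph{ready}. The monomers can all learn that they are all ready, within $O(\log m)$ expected time of this becoming true, and never earlier.
\end{lem}
\begin{proof}
A ready monomer attaches a new monomer in direction $-\vy$ by a rigid bond. Adjacent new monomers bond rigidly. Once a new monomer is bonded on both sides (on one side, at an end of the line), it makes its upward bond flexible. The exception is the leftmost, which keeps that bond rigid and tries to turn it from $-\vy$ to $-\vw$. This movement is blocked until the new row is complete and all its other upward bonds are flexible. It then shifts the row by $\vx$.

Each monomer of the line sees that its downward bond has turned, and makes it rigid again. A bond within the row is removed when both of its ends have been reattached in this way, and a new monomer that has lost its row bonds is deleted. Every new monomer is rigidly connected to the line at all times. Lemma~\ref{lem:time} applies before and after the shift.
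\end{proof}

Bonds between monomers that are not yet ready may be lengthened in the meantime, since no part of the new row passes beneath them. We separate stages by synchronizations, and measure the time of a stage from the moment when every monomer has finished the previous one.

\subsection{Tapes and local rewriting}

Fix a constant $\lambda\ge 2$. A \emph{tape} holding $z_0\ldots z_{m-1}$ is a rigid horizontal line of $m$ \emph{segments}, each of $\lambda$ monomers. A monomer in segment $c$ records $z_c$ and its own position in the segment.

\begin{lem}\label{lem:tape}
A rigid line of $m$ monomers can be turned into a tape, with each monomer replaced by a fixed number of segments, in $O(\log m)$ expected time and space $O(m)\times O(1)$. A marked suffix of a rigid line of length $m$ can be erased within the same bounds.
\end{lem}
\begin{proof}
Each monomer first checks whether it is an end of the line. A single rule then reserves both ends of an untreated original bond, provided that neither is reserved. That bond is lengthened the required number of times, and its ends are released. The last monomer appends its segments directly. A bond waits only for its two neighbours, so Lemma~\ref{lem:time} applies. We finish by synchronizing.

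Without agitation, marked monomers simply delete themselves. With agitation the pieces could drift apart, so we shorten the suffix instead. An unreserved monomer reserves itself and then tries to reserve the next two. If it fails, it releases what it holds. If it succeeds, it removes the middle one by shortening and releases the others. From any configuration, a bounded sequence of nearby rule applications removes one of any five consecutive monomers, and the nearby competing rules have bounded total rate. So this happens within unit time with at least a constant probability, and the expected length decays geometrically. The last $O(1)$ monomers are deleted from the end.
\end{proof}

A \emph{strip} is a rigid configuration without flexible bonds whose bottom row is a rigid line, called the \emph{floor}, and in which every monomer lies in a column of the floor and is joined to the floor by a path of $O(1)$ adjacent monomers.

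\begin{lem}[Local rewriting]\label{lem:rewrite}
Let $C$ and $C'$ be strips on the same floor, of length $m$. Suppose that the content of each site of $C'$, including its bonds, is a fixed function of the part of $C$ within a fixed distance of that site. Then $C$ can be turned into $C'$ in $O(\log m)$ expected time, staying rigid throughout.
\end{lem}
\begin{proof}
A signal climbs each column to a fixed height and fills the empty sites, and each site records its content in $C$. All adjacent monomers then bond rigidly. In a constant number of rounds of exchanges with its neighbours, each monomer learns enough of $C$ to compute $C'$ in a constant neighbourhood of itself. The columns report to the floor, which synchronizes.

Now give each monomer above the floor a parent. If its site is occupied in $C'$, the parent is the first neighbour, in a fixed order, on a shortest path to the floor within $C'$. Otherwise it is the monomer below. This forest has bounded depth and is known locally. Process it from the leaves down: a monomer absent from $C'$ is deleted by its parent, and any other monomer removes the bonds to monomers of $C'$ that $C'$ does not have, and reports to its parent. Then synchronize again. Bonds of $C'$ are never removed, and a surplus monomer stays bonded to its parent until it is deleted, so the configuration stays rigid. Lemmas~\ref{lem:time} and~\ref{lem:sync} give the time bound.
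\end{proof}

\section{Line growth in logarithmic time using $O(1)$ states}\label{sec:line}

\begin{thm}\label{thm:grow}
Fix a constant $a\geq 1$. There is a finite rule set that, given a tape with a proper suffix of $g\ge1$ marked segments, replaces that suffix by a line of at least $a2^g$ and at most $O(2^g)$ monomers. It takes $O(g)$ expected time, uses additional space $O(2^g)\times O(1)$, and keeps the configuration rigid.
\end{thm}

\begin{proof}
A \emph{rod} is a horizontal line divided into units of two or three monomers, with an adjacent row set aside for helpers. Each unit repeatedly lengthens its first bond, and splits into two units when it reaches four monomers. Thus a rod grows whenever it is not blocked.

Suppose that a rod has length at least $\ell/2$, and remains unblocked until it reaches some length of at most $2\ell$. It has $\Omega(\ell)$ units, each of which always has an applicable rule. A unit applies $O(1)$ rules between successive movements, so $O(\ell)$ applications complete the growth. Hence
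\begin{equation}\label{eq:rod}
\text{such a rod finishes growing in $O(1)$ expected time.}
\end{equation}

\begin{figure}[t]
\centering
\begin{minipage}{0.7\textwidth}
\begin{verbatim}
        |============== piston ==============|
        |                [======== V3 =======|
        |                [======== V2 ===+---|
        |                [======== V1 ===+   |
        |                '.  hooks           |
        |   +=== U1 ======]                  |
        |---+=== U2 ======]                  |
        |======= U3 ======]                  |
 tape---+
\end{verbatim}
\end{minipage}
\caption{The seven rods at the end of step 1, drawn on the square grid. Double lines are rods, brackets are heads, and the short single lines inside the walls are stubs.}
\label{fig:rods}
\end{figure}

\paragraph{Construction details.}
See Figure~\ref{fig:rods}. There are two rigid \emph{walls}. The left wall occupies rows $-7$ to $8$ of column $0$, and the right wall occupies rows $-6$ to $8$ of column $\ell$. The tape lies in row $-7$ and is joined to the left wall by a lead of three monomers. Seven rods lie between the walls.
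\begin{itemize}
\item The \emph{piston} lies in row 7, has helpers in row 8, and is bonded to both walls.
\item Rods $V_1,V_2,V_3$ lie in rows $1,3,5$, with helpers in rows $2,4,6$. The right end of $V_3$ is bonded to the right wall. The right ends of $V_1$ and $V_2$ are joined by a rigid column, which is connected to the right wall by a nonempty line in row 3, called the \emph{stub}. The stub grows only when its wall lengthens it.
\item The left end of each $V_i$ carries a \emph{head}, a rigid column that covers its two rows. The head of $V_1$ has a third monomer in row 0, called its \emph{hook}. Heads in the same column can be \emph{tied} together by rigid bonds.
\item Rods $U_1,U_2,U_3$, with their heads, hook and stub, are the image of $V_1,V_2,V_3$ under a half turn. They lie in rows $-1,-3,-5$ and are attached to the left wall.
\end{itemize}
We call $U_3,V_3$ the \emph{outer} rods and $U_1,U_2,V_1,V_2$ the \emph{inner} rods. The \emph{far wall} of one of these rods is the wall that its head faces. A side ($U$ or $V$) is \emph{closed} if its three heads are tied and touch their far wall, and its outer head is bonded to that wall.

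The end of the tape first builds this structure, with both sides closed and with $\ell=\ell_0$ for a large constant $\ell_0\ge a+3$. A \emph{round} then goes as follows. Every action of a wall or a head is a bounded sequence of local rules.
\begin{enumerate}
\item Each wall removes its bond to the outer head that touches it. Before doing so, the left wall removes one marked segment from the tape by shortening. The piston grows until the hooks meet.
\item A rule between the hooks registers the contact, and each side unties its outer head. Each outer rod grows to its far wall, which bonds to its head.
\item A wall that has made this bond lengthens its own stub by one. Each of these two insertions moves the hooks one site apart.
\item After step 2, the hook of $U_1$ tries to create a monomer on its left, and that monomer tries to create a second one on its left. The second exists only when both insertions of step 3 have happened. It informs the hook of $V_1$, and the two extra monomers are deleted. Each side then unties its inner heads.
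\item The inner rods grow to their far walls. A wall that has finished step 3 and sees both inner heads ties the three heads together. That side is now closed, and the wall goes on to step 1.
\end{enumerate}

\paragraph{Correctness.}
The configuration is always rigid. Tied rods lie on cycles of rigid bonds and are blocked. So are the piston and an outer rod, whenever that rod is bonded to its far wall. Each rod has its own pair of rows. The only collisions that can block growth are therefore those between a head and its far wall, and between the two hooks.

In step 1 the piston is released only when both walls have removed their bonds. At that time both sides are tied, the hook of $V_1$ is in column 1, and the hook of $U_1$ is in column $\ell-1$. The piston carries the right wall and the $V$ rods to the right, and the hooks stop it after exactly $\ell-3$ insertions. The hooks stay in contact until a stub is lengthened. By then an outer rod is bonded to its far wall, and it remains so until step 1 of the next round. So the right wall stays in column $2\ell-3$ during steps 2 to 5, and each untied rod grows freely until it reaches its far wall. A stub insertion waits at most for the outer head on its side to be untied.

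After $r$ rounds the right wall is therefore in column $\ell_r=2^r(\ell_0-3)+3$, on every trajectory, and the stubs have length $r+O(1)$.

\paragraph{Final steps.}
It remains to stop the rods. When the left wall reaches step 1 and finds no marked segment, it keeps its bond to $V_3$. It then shortens itself by removing its monomer in row 0, using helpers in column $-1$. This movement is blocked until the right wall has closed side $U$ and removed its bond to $U_3$. It then lowers the top of the left wall, the piston, the right wall and the $V$ rods by one row. Nothing collides, because each hook faces the empty space beside the other side's stub. Now $V_1$ lies directly on $U_1$, except within $O(g)$ columns of the walls. These two rods were never adjacent before, and all seven rods are blocked by rigid cycles.

A rod monomer of $V_1$ that sees a rod monomer of $U_1$ beneath it enters a \emph{stop} state, which records its row. Stop monomers convert their neighbours, bond rigidly to one another, and fill empty sites above and below themselves, all within rows $-7$ to $7$ and columns $0$ to $\ell_g$. (The left wall finishes shortening before it accepts conversion.) This process only adds bonds and interrupts lengthening routines, so the rods stay blocked. Every column contains a monomer of the piston or one of its helpers, so the whole rectangle fills. Its bottom row synchronizes when all columns are complete, and each column then deletes itself from the top down to row $-6$. The lead and the bottom row form the required line.

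\paragraph{Time, space and states analysis.}
For large $\ell_0$, every rod has length at least $\ell_r/2$ after $r$ rounds. By~\eqref{eq:rod} each of the $g$ rounds takes $O(1)$ expected time. For the filling of a column, apply Lemma~\ref{lem:time} to the rule applications within distance $O(g)$ of it. This region contains a contact between $U_1$ and $V_1$, and since no rod can move, only $O(g)$ applications occur in it. So the final steps take $O(g+\log\ell_g)=O(g)$ expected time. The structure has constant height and length $O(\ell_g)$, and no monomer stores more than its part, its row and its step in a bounded routine.
\end{proof}

\section{Fast in-place simulation of cellular automata}\label{sec:ca}

Fix a cellular automaton with state set $Q$ and map $f$. Put $k=|Q|^3$, and use tapes with $\lambda=8k-1$.

\begin{thm}\label{thm:sim}
There is a finite rule set with the following property. If the automaton halts on $z\in Q^m$, $m\geq2$, after $T\ge1$ steps, then the rules turn a tape holding $z$ into a tape holding $z^T$, and synchronize, in expected time $O(\log m+T/m)$ and space $O(m)\times O(1)$.
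\end{thm}

We describe a machine, find all the positions that its bonds allow, and then show how to build and run it.

\subsection{Blocks, faults and locks}

Write $\co{\alpha,\beta}=\alpha\vy+\beta\vw$. The unit vectors are $\pm\co{1,0}$, $\pm\co{0,1}$ and $\pm\co{1,-1}=\pm\vx$. The site $\co{\alpha,\beta}$ is in row $\alpha+\beta$ and column $-\beta$.

A \emph{block} with origin $o$ is a rigid body on the sites $o+\co{\alpha,\beta}$, $0\le\alpha,\beta\le3$, except that its corner $\co{0,3}$ may be omitted. The machine has a block $B_{i,j}$, with origin $o_{i,j}$, for each pair of integers with
\[
0\le i\le(2m+8)k,\qquad 0\le i+j\le8k .
\]
Blocks with the same $i$ form a \emph{file}, and blocks with the same $j$ form a \emph{rank}. Neighbouring blocks share one flexible bond, called a \emph{joint}:
\begin{itemize}
\item monomer $\co{3,2}$ of $B_{i,j}$ is bonded to monomer $\co{0,1}$ of $B_{i+1,j}$;
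\item monomer $\co{2,3}$ of $B_{i,j}$ is bonded to monomer $\co{1,0}$ of $B_{i,j+1}$.
\end{itemize}
The joints between files $i$ and $i+1$ form \emph{file fault} $i$, and those between ranks $j$ and $j+1$ form \emph{rank fault} $j$. These two faults \emph{cross} if the four blocks $B_{i,j},B_{i+1,j},B_{i,j+1},B_{i+1,j+1}$ exist. They are \emph{locked} if, in addition, $B_{i+1,j}$ has its corner $\co{0,3}$. Different crossings use different corners, so we may lock any set of crossings. All other corners $\co{0,3}$ are omitted.

\begin{figure}[t]
\centering
\begin{minipage}{0.7\textwidth}
\begin{verbatim}
                 DDDD                       DDDD
CCCCDDDD     CCCCDDDD      CCCCDDDD     CCCCDDDD
CCCCDDDD     CCCCDDDD      CCCCDDDD     CCCCDDDD
CCCCDDDD     CCCCDDDD      CCCCDDDD     CCCCDDDD
CCCCDDDD     CCCC*BBB      CCCCDDDD     CCC!BBB
AAAA*BBB     AAAABBBB     AAAA*BBB     AAAABBBB
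AAAABBBB     AAAABBBB     AAAABBBB     AAAABBBB
AAAABBBB     AAAABBBB     AAAABBBB     AAAABBBB
AAAABBBB     AAAA         AAAABBBB     AAAA
\end{verbatim}
\end{minipage}
\caption{The four blocks at a crossing, with $\alpha$ increasing to the right and $\beta$ upwards, for $(\xi_i,\eta_j)=(0,0),(1,0),(0,1),(1,1)$. The last case is possible only if the starred corner is omitted.}
\label{fig:lock}
\end{figure}

\begin{lem}\label{lem:blocks}
With $o_{0,0}$ at the origin, the placements of the blocks that respect the joints and have no overlaps are exactly those given by
\begin{equation}\label{eq:origin}
o_{i,j}=\co{4i+Y_j,\;4j+X_i},\qquad X_0=Y_0=0,
\end{equation}
where the differences $\xi_i=X_{i+1}-X_i$ and $\eta_j=Y_{j+1}-Y_j$ lie in $\{0,1\}$, and $\xi_i\eta_j=0$ whenever file fault $i$ and rank fault $j$ are locked.
\end{lem}

We say that a fault is \emph{slipped} if its $\xi_i$ or $\eta_j$ is 1. Each joint of the fault shows this by its orientation.

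\begin{proof}
Four of the six neighbours of $\co{3,2}$ belong to its own block, and the other two are $\co{4,1}$ and $\co{4,2}$. Hence $o_{i+1,j}-o_{i,j}=\co{4,\xi}$ with $\xi\in\{0,1\}$. Likewise $o_{i,j+1}-o_{i,j}=\co{\eta,4}$ with $\eta\in\{0,1\}$. Summing round the four blocks of a crossing shows that its two values of $\xi$ agree, as do its two values of $\eta$. Consecutive joints of a fault always belong to a common crossing, so $\xi$ depends only on $i$ and $\eta$ only on $j$. This gives~\eqref{eq:origin}. Conversely, \eqref{eq:origin} respects every joint.

Two blocks can overlap only if their origins differ by at most 3 in both coordinates. Consider distinct blocks $B_{i,j}$ and $B_{i+p,j+q}$. If $p$ and $q$ do not have opposite signs, some coordinate differs by at least 4. Otherwise we may assume $p>0>q$. The first coordinate then increases by at least $4p-|q|$, and the second decreases by at least $4|q|-p$. These bounds sum to $3(p+|q|)$. So an overlap requires $p=|q|=1$ and both intervening faults to be slipped, in which case the origins differ by $\co{3,-3}$. The only site that the blocks can then share is the corner $\co{0,3}$ of the second block (Figure~\ref{fig:lock}), which is present exactly when the two faults are locked.
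\end{proof}

\subsection{The stator, the rotor and the motors}

\emph{File group} $u$, for $0\le u\le2m+7$, consists of the $k$ file faults with $uk\le i<(u+1)k$. \emph{Rank group}~$v$, for $-8\le v\le2m+7$, consists of the $k$ rank faults with $-(v+1)k\le j<-vk$. The \emph{lower anchors} are the blocks $B_{uk,-uk}$ with $u$ even. The \emph{upper anchors} are the blocks $B_{uk,(8-u)k}$ with $u$ odd.

A \emph{rest placement} has one slipped fault in each odd file group and each even rank group, and no others. In every rest placement $X_{uk}=\lfloor u/2\rfloor$ and $Y_{-vk}=-\lceil v/2\rceil$. So the positions of the anchors do not depend on which faults are chosen, and consecutive anchors of the same kind differ by $\co{8k-1,1-8k}=\lambda\vx$.

Start from a rest placement. Below the corner $\co{0,0}$ of each lower anchor, in direction $-\vy$, attach a \emph{post} of one monomer, and attach the posts to a horizontal floor in the next row down. Above the corner $\co{3,3}$ of each upper anchor attach a post in the same way, and attach these posts to a horizontal bar in the next row up. Six rows above the bar put a horizontal \emph{ceiling}, joined to the floor by a column well to the left of the blocks and the bar. All these bonds are rigid. The body containing the floor and ceiling is the \emph{stator}, and the body containing the bar is the \emph{rotor}.

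Every file group, and every rank group with $-1\le v\le2m-1$, is bounded on one side by a file or rank through a lower anchor, and on the other by one through an upper anchor. We call these groups \emph{driven}. The joints of the remaining rank groups, at the two ends of the machine, are made permanently rigid in their rest placement.

We measure positions relative to the stator. Let $\rho=\co{\rho_1,\rho_2}$ be the displacement of the rotor from rest. By~\eqref{eq:origin}, it adds $\rho_2$ to $X_i$ and $\rho_1$ to $Y_j$ at each upper anchor $B_{i,j}$. Thus the number of slipped faults in a driven group is
\begin{equation}\label{eq:count}
\begin{array}{c|cccc}
\text{group}&\text{even rank}&\text{odd file}&\text{odd rank}&\text{even file}\\\hline
\text{family}&F_0&F_1&F_2&F_3\\
\text{slipped faults}&1-\rho_1&1-\rho_2&\rho_1&\rho_2
\end{array}
\end{equation}
where the middle row names four families of groups. These numbers are nonnegative, so $\rho$ is one of
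\[
\rho^0=\co{0,0},\qquad\rho^1=\co{1,0},\qquad\rho^2=\co{1,1},\qquad\rho^3=\co{0,1}.
\]
When $\rho=\rho^s$ we say that the machine is in \emph{phase} $s$, taking $s$ modulo 4. In phase $s$ each group of $F_s$ and $F_{s+1}$ has exactly one slipped fault, and the other two families have none. We call $F_s$ and $F_{s+1}$ the \emph{older} and \emph{newer live} families.

\paragraph{Motors.}
There are $m$ identical motors, $\lambda$ apart, between the bar and the ceiling. We describe one in ordinary $(x,y)$ coordinates, with the bar at rest in row 0 and the ceiling in row 6. In these coordinates $\rho^0,\dots,\rho^3$ are $(0,0)$, $(0,1)$, $(-1,2)$, $(-1,1)$. The rotor carries two rigid pins,
\[
\{(0,1),(0,2),(0,3)\}\quad\text{and}\quad\{(10,1),(9,2),(8,3)\},
\]
whose top monomers are the \emph{tips} $p$ and $p'$. The ceiling carries rigidly attached monomers at
\[
(1,3),\ (1,4),\ (1,5),\ (0,5),\ (-2,5),\ (7,3),\ (6,4),\ (5,5).
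\]
In all four phases the bar stays in rows 0 to 2, the first pin stays in $(\{0\}\times[1,4])\cup(\{-1\}\times[2,5])$, and the second pin stays below row 6 with $x+y\in\{11,12\}$. So rotor and stator never overlap.

There are four movement rules. Each acts across a null bond, between a tip that has been switched on and a stator monomer with a state of its own.
\[
\begin{array}{c|c|c|c}
s&\text{tip}&\text{stator monomer}&\text{its position relative to the tip}\\\hline
0&p&(1,3)&\vx\to-\vw\\
1&p&(0,5)&\vy\to\vx\\
2&p&(-2,5)&-\vx\to\vw\\
3&p'&(7,3)&-\vy\to-\vx
\end{array}
\]
The left side of rule $s$ matches exactly in phase $s$, and then it matches at every motor. If the rule is not blocked, it takes the machine to phase $s+1$.

\begin{lem}\label{lem:positions}
The positions of the machine that respect its bonds and have no overlaps correspond exactly to the choices of a phase and of slipped faults in the driven groups that satisfy~\eqref{eq:count} and leave no two locked faults both slipped.
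\end{lem}
\begin{proof}
We have shown that the conditions are necessary. Given such a choice, place the blocks by~\eqref{eq:origin}. Summing~\eqref{eq:count} over groups shows that the lower anchors are at rest and that the upper anchors are displaced by $\rho$. The rigid end groups agree with this, since the ranks $j\ge k$ contain only upper anchors and the ranks $j\le-2mk$ only lower ones. By Lemma~\ref{lem:blocks} no two blocks overlap.

It remains to check the floor, the bar and the posts. The origin $o_{i,j}$ is in row $4(i+j)+X_i+Y_j$, which increases by at least 4 with $j$. So only blocks on the edges $i+j=0$ and $i+j=8k$ matter. Along an edge, passing from $B_{i,j}$ to $B_{i+1,j-1}$ changes the row by $\xi_i-\eta_{j-1}$ and advances at least three columns. Between consecutive anchors, and beyond the extreme anchors, an edge meets at most one slipped fault of each kind. Hence an edge block is at most one row higher or lower than the anchors of its edge. It does not reach the floor or the bar. Only its extreme corner can reach the row of the posts, and that corner is not in the column of a post.
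\end{proof}

\subsection{Encoding the automaton in the locks}

Cell $c$, for $0\le c<m$, has four \emph{registers} $R_s^c\in F_s$:
\[
\begin{array}{ll}
R_0^c=\text{rank group }2c,&R_1^c=\text{file group }2c+5,\\
R_2^c=\text{rank group }2c+1,\quad&R_3^c=\text{file group }2c+4.
\end{array}
\]
Every fault of file group $u$ crosses every fault of rank group $v$ when $1\le u-v\le7$, because the blocks concerned satisfy $(u-v-1)k\le i+j\le(u-v+1)k$. For a file register of cell $c$ and a rank register of cell $c'$ we have $u-v\in2(c-c')+\{3,4,5\}$. So all these crossings exist when $|c-c'|\le1$.

Name the $k$ faults of each register by the triples $r=(r_{-1},r_0,r_1)\in Q^3$. For all $s$, all $c$, and all $e\in\{-1,0,1\}$ with $0\le c+e<m$, we lock fault $r'$ of $R_{s+1}^c$ with fault $r$ of $R_s^{c+e}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $r'_e\ne f(r)$;
\item[(b)] $e=0$, and either $c=0$ and $r'_{-1}\neq\square$, or $c=m-1$ and $r'_1\ne\square$;
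\item[(c)] $e=c=0$ and $r_0$ is a halting state.
\end{enumerate}
There are no other locks. A file family and a rank family are consecutive in exactly one order, so no crossing is specified twice.

The \emph{content} of a live family is the sequence of names of the slipped faults in its $m$ registers. Define a partial map on $(Q^3)^m$ by
\[
\Phi(r^0,\dots,r^{m-1})=\win\bigl(f(r^0)\ldots f(r^{m-1})\bigr),
\]
leaving it undefined when the middle entry of $r^0$ is halting. Then $\Phi(\win(z^t))=\win(z^{t+1})$ for $t<T$, and $\Phi(\win(z^T))$ is undefined. Conditions (a)--(c) say precisely that
\begin{equation}\label{eq:phi}
\text{no two locked faults are both slipped}\iff\text{newer content}=\Phi(\text{older content}).
\end{equation}
By the content of the machine we mean the content of its newer live family.

The next lemma covers every free set. It therefore accounts for both choices of arm in a movement rule, and also for agitation.

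\begin{lem}\label{lem:stroke}
Let the machine be in phase $s$ with content $N$.
\begin{enumerate}
\item[(i)] After the translation of any free set, the machine has phase $s$ and content $N$, or phase $s+1$ and content $\Phi(N)$, or phase $s-1$ and some content $N'$ with $\Phi(N')=N$. A translation by $\pm\vx$ moves all of the machine or none of it.
\item[(ii)] If $\Phi(N)$ is defined, motor rule $s$ is not blocked.
\end{enumerate}
\end{lem}
\begin{proof}
(i) No joint permits a relative displacement of $\pm\vx$, which proves the last claim. A translation by $\pm\co{1,0}$ changes no second coordinate, so it preserves $\rho_2$ and all the $\xi_i$. A translation by $\pm\co{0,1}$ preserves $\rho_1$ and all the $\eta_j$. So the phase changes by at most one, and one of the two live families stays live with the same content. If the phase is unchanged, \eqref{eq:phi} shows that the newer content is still $N$, whichever family was preserved. If the phase becomes $s+1$, the preserved family is $F_{s+1}$, which is now the older one. If it becomes $s-1$, the preserved family is $F_s$, which is now the newer one. In both cases~\eqref{eq:phi} gives the claim.

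(ii) Suppose that $\rho^{s+1}-\rho^s=\co{\sigma,0}$ with $\sigma=\pm1$. The other case is the same with files in place of ranks. By Lemma~\ref{lem:positions} and~\eqref{eq:phi}, there is a position in phase $s+1$ with the same $\xi_i$ and with content $\Phi(N)$. Compare it with the present position. In each driven rank group exactly one $\eta_j$ changes. Also, $Y_j$ changes by 0 on one bounding rank of the group and by $\sigma$ on the other. Hence every $Y_j$ in the group changes by 0 or $\sigma$, and this extends to the rigid end groups. By~\eqref{eq:origin}, the new position is obtained by translating the rotor and some of the ranks by $\co{\sigma,0}$. These form a free set that contains the tips and excludes the stator.
\end{proof}

\subsection{Building and running the machine: proof of Theorem~\ref{thm:sim}}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Call the machine \emph{clamped} if all its joints are rigid and its tips are switched off. If the floor extends a sufficient constant distance beyond the blocks at each end, the clamped machine is a strip. (The ceiling is close to the floor through the motor contacts.) There are four stages.

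\begin{enumerate}
\item \emph{Build.} Add $O(1)$ monomers at each end of the tape, which becomes the floor. Use Lemma~\ref{lem:rewrite} to produce the clamped machine in phase 0, with older content $\win(z^0)$ and newer content $\win(z^1)$. In any other group that needs a slipped fault, take the first fault. The lemma applies because anchors, motors and locks have period $\lambda$ away from the ends, and because the position of a block relative to a nearby anchor depends on $O(1)$ nearby symbols of $z$.

\item \emph{Release.} A signal spreads from the floor through the blocks and the rotor, along a fixed forest of bonds of bounded depth. It makes the joints of the driven groups flexible, switches on the tips, and reports back. Rules that pass a signal across a joint are included for both orientations, so movement does not delay signals.

\item \emph{Run.} Consider the faults in the registers of cell 0 whose names have a halting middle entry. On each of them, one designated joint has an extra rule: if it has been released and is slipped, it becomes rigid and sends a signal to the left end of the floor. The floor synchronizes, and its leftmost monomer becomes ready only on receiving this signal.

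\item \emph{Read.} A second signal clamps the machine, and the floor synchronizes. The phase and the content of each register are visible locally. Use Lemma~\ref{lem:rewrite} to replace the machine by a tape that holds the middle entries of the newer content, and delete the added end monomers.
\end{enumerate}

\paragraph{Correctness.}
Making joints rigid only removes free sets, so Lemma~\ref{lem:stroke}(i) holds from the end of stage 1 until the machine is clamped again. In particular, the horizontal shift in a synchronization does not disturb the machine. By induction, the content $N$ always satisfies $\Phi^d(N)=\win(z^T)$ for some $d\ge0$. This $d$ is unique, since $\Phi$ is undefined at $\win(z^T)$. It starts at $T-1$, each motor rule decreases it by one, and an agitation step changes it by at most one.

By~\eqref{eq:phi}, a designated joint can be slipped only in the newer family, and one is slipped exactly when $d=0$. Once that joint is rigid its fault stays slipped, so $d$ stays 0. Hence stage 4 reads $z^T$. Without agitation there are exactly $T-1$ motor steps, so every trajectory is finite.

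\paragraph{Time, space and states analysis.}
The machine has constant height and length $O(m)$. Apart from the wait for a designated joint to become rigid, every stage takes $O(\log m)$ expected time, by Lemmas~\ref{lem:time}, \ref{lem:sync} and~\ref{lem:rewrite}.

The total agitation rate is at most $Km$, for a constant $K$ that depends only on $Q$. Give each tip a colour from a set of size $2K+1$, and include each motor rule once for every change of colour. This does not alter the geometry, and the number of states is still constant. After stage 2, Lemma~\ref{lem:stroke}(ii) shows that $d$ decreases at rate at least $2Km$ while it is positive. It increases at rate at most $Km$. While $d=0$, a designated joint becomes rigid at rate at least 1.

Let $Z=2+d/(Km)$ until that event, and $Z=0$ afterwards. The drift of $Z$ before the event is at most $-2+1$ when $d>0$, and at most $1-2$ when $d=0$. So the expected wait is at most the expected value of $Z$ at the end of stage 2. That stage takes $O(\log m)$ expected time, so at its end $\mathrm{E}[d]\le T+O(Km\log m)$. The expected wait is therefore $O(\log m+T/m)$.
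\end{proof}

\section{Deciding languages and evaluating circuits}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\mathcal A$ be a cellular automaton that decides $L$ in time $O(T(n))$ and space $aS(n)$, for a constant $a$. Put $g=\lceil\log_2S(n)\rceil$. Admissibility implies $g=O(n)$. Let $C$ be a large constant.
\begin{enumerate}
\item By Lemma~\ref{lem:tape}, turn the input into a tape of $Cn$ segments, in which each bit is followed by $C-1$ filler symbols.
\item Rewrite this word as $x$, then blanks, then $g$ marked symbols, keeping its length. By admissibility a multitape Turing machine, and hence a cellular automaton, does this in $O(n)$ steps within $Cn$ cells. (The automaton halts by putting a flag on the first symbol, which is then removed.) Run it using Theorem~\ref{thm:sim}.
\item Apply Theorem~\ref{thm:grow} to the marked suffix. Turn each monomer of the new line into a blank segment by Lemma~\ref{lem:tape}, and synchronize the whole tape. It now holds $x\square^{m-n}$, with $aS(n)\le m=O(S(n))$.
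\item Run $\mathcal A$ using Theorem~\ref{thm:sim}.
\item Erase all but the leftmost monomer by Lemma~\ref{lem:tape}. That monomer knows the halting state of cell 0, and enters the corresponding answer state as its last action.
\end{enumerate}
We pad the two automata to the same number of states, so that they use the same $\lambda$. Steps 1 and~2 take $O(\log n)$ expected time, steps 3 and 5 take $O(\log S(n))$, and step 4 takes $O(\log S(n)+T(n)/S(n))$. Every step uses a finite rule set and space $O(S(n))\times O(1)$.
\end{proof}

\subsection{Limits on time and space}

\begin{thm}\label{thm:limits}
Suppose that a finite rule set decides $L$ in expected time $t(n)$ and in space $S(n)$, of any shape. Then $S(n)\ge n$ and $t(n)=\Omega(\log n)$. Moreover, a randomised random access machine decides $L$ with zero error in expected time $O(S(n)^2\,t(n)\log S(n))$.
\end{thm}
\begin{proof}
The input occupies $n$ sites. Let $j$ count the input monomers that have not yet been one of the two monomers in a rule application. It must fall from $n$ to at most 1. It falls by at most 2 at a time, and at rate at most $cj$ for a constant $c$. So for each $i$ with $1\le i\le(n-1)/2$ it spends expected time at least $1/(c(2i+1))$ in $\{2i,2i+1\}$. These times sum to $\Omega(\log n)$.

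A configuration of $M\le S$ monomers has $O(M)$ candidate transitions. Pad their number to a power of two, choose one uniformly, and apply it if it is applicable. As in~\cite{nubots}, the smallest free set is found by a graph search, so a trial takes $O(S\log S)$ time. If each trial is given an exponential duration whose rate is the padded number of candidates, we obtain exactly the nubot process. That rate is $O(S)$, so the expected number of trials is $O(St)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zpp}]
The first claim is Theorem~\ref{thm:main} with $S(n)=n^c$. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:limits}.

Let $L\in\ZPP$. There is a polynomial time algorithm that uses $q=n^{O(1)}$ random bits and either answers correctly or, with probability at most $1/2$, gives up. Run it on $q$ independent random strings, and if it always gives up, run it on all $2^q$ strings. This defines a deterministic Turing machine that reads $x$ and $q^2$ further bits and is always correct. Its space, and its time averaged over those bits, are $O(n^c)$ for some $c$. Follow the proof of Theorem~\ref{thm:main} with $S(n)=n^c$, except that before step 4 each blank segment chooses a random bit by two competing rules. Conditioned on these bits, Theorem~\ref{thm:sim} applies. Averaging over them, step 4 takes expected time $O(\log n+\mathrm{E}[T]/n^c)=O(\log n)$.
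\end{proof}

\subsection{Boolean circuit evaluation}\label{sec:circuits}

A circuit with $s$ gates is given as a list of $s$ records of equal length, written in binary with separators. Record $j$ contains the number $j$, a gate type (0, 1, $\wedge$, $\vee$ or $\neg$), and the numbers of at most two predecessors, both less than $j$. Each number field has $b=\lceil\log_2(s+1)\rceil$ bits, so $n=\Theta(sb)$. The \emph{circuit value problem} asks whether the last gate has value 1. It is known that linear time cellular automata can solve $\Pt$-complete problems (see~\cite{Okhotin}); we give the argument for this encoding.

\begin{proof}[Proof of Corollary~\ref{cor:cvp}]
A multitape Turing machine checks the format in $O(n)$ time. The cells of each record then act as one processor. The processors are started together by a firing squad~\cite{Waksman}, in $O(n)$ steps, and work in cycles of a common length $\Theta(b)$. In one cycle a processor can pass a gate number and a bit to its right neighbour, and compare that number with its own fields.

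Processor $j$ forwards the numbers and values of gates $1,\dots,j-1$ in order, noting the values of its predecessors, and then sends its own. The message about gate $i$ leaves processor $j\ge i$ in cycle $i+j-1$. After $2s$ cycles the last value is known, and it is returned to cell 0. This takes $O(sb)=O(n)$ steps, so Theorem~\ref{thm:main} applies with $S(n)=n$. Optimality follows from Theorem~\ref{thm:limits}.
\end{proof}

\subsection{Lines of a prescribed length}

Finally, the same steps solve the Binary Line Growth problem of~\cite{CXW} with time $\times$ space $\times$ states $=O(n\log n)$.

\begin{cor}
There is a finite rule set that turns a line of $\lfloor\log_2n\rfloor+1$ monomers, spelling $n$ in binary, into a line of exactly $n$ monomers, in $O(\log n)$ expected time and space $O(n)\times O(1)$.
\end{cor}
\begin{proof}
Let $g$ be the input length. Steps 1 to 3 in the proof of Theorem~\ref{thm:main}, with the admissible bound $2^g$, give a tape of $m=\Theta(n)$ segments that begins with the input, where $m\ge n$. By counting down in binary, a Turing machine marks the first $\lfloor n/\lambda\rfloor$ cells and writes $n\bmod\lambda$ in the next, in $O(n)$ time. Theorem~\ref{thm:sim} carries this out in $O(\log n)$ expected time. Every monomer then knows whether it is among the first $n$, and Lemma~\ref{lem:tape} erases the others.
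\end{proof}

\end{document}
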